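# Sharp Generalization Bounds for Neuron-Enhanced Autoencoder Matrix Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

In autoencoder matrix completion, the observed entries are both the training targets and the input of the network. This paper shows that the generalization bound of Fan et al. (2024) for the neuron-enhanced autoencoder (AEMC-NE) overlooks this dependence and is false as stated. We prove a replacement that adds one necessary term, reduces the original complexity term by a power of the sampling rate, and does not depend on the size of the element-wise network. For an $m\times n$ matrix with $N$ observed entries and naturally scaled networks of width $d$ and fixed depth, the worst-case generalization gap is $\Theta(\sqrt{dm/N}+dn/N)$, with no logarithmic factor. The dependence on $n$ is quadratically better than in the rate $\tilde O(\sqrt{d(m+n)/N})$ of existing bounds for nonlinear matrix completion. We also treat data missing not at random.

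## 1 Introduction

Collaborative filtering predicts unknown ratings from a small fraction of a rating matrix. Autoencoder methods such as AutoRec (Sedhain et al., 2015) fill the missing entries, usually with zeros, and train a network to reproduce the observed entries of each column. Fan et al. (2024) proposed AEMC-NE, which appends a learned element-wise function to the decoder. Their main theorem bounds the difference between the losses on missing and observed entries in terms of the norms of the weights.

Their proof applies a transductive inequality for a fixed hypothesis set (El-Yaniv & Pechyony, 2009) to the set of network outputs. However, that set depends on the sample through the input. A network can copy an observed entry, and additional columns do not remove the resulting gap. Other analyses avoid this difficulty by treating the latent matrix or the embeddings as free parameters (Ledent & Alves, 2024; Ledent et al., 2025). They pay for $dn$ such parameters and gain nothing from the encoder.

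Our analysis keeps the encoder. It rests on the observation that the output of the main network on the random input differs from its output on the *expected* input by a matrix of small nuclear norm, simultaneously for all weights.

**Contribution.** We prove a generalization bound for AEMC-NE that accounts for the random input (Theorem 3.1), together with a matching lower bound (Theorem 3.2). We show that the rate claimed by Fan et al. is valid for $N\le m^2$ and fails once $N$ exceeds $m^2$ by a polylogarithmic factor (Theorem 3.3). We extend the bound to non-uniform observation probabilities (Theorem 3.4) and give a leave-one-out estimate of the test loss that is consistent for fixed $m$ (Theorem A.1).

## 2 Neuron-Enhanced AEMC

Let $m,n\ge2$. Fix a data matrix $X$ and a matrix $F$ of filling values, both in $[-\mu,\mu]^{m\times n}$. We identify the set $S$ of observed positions with its binary mask and write
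$$\tilde X=S\odot X+(1-S)\odot F,\qquad \bar X=\mathbb E\tilde X .$$
Zero filling means $F=0$. AEMC-NE predicts $\hat X=h(g_W(\tilde X))$, where $h$ acts element-wise and
$$g_W(Y)=W_L\,\sigma(W_{L-1}\cdots\sigma(W_1Y)\cdots),\qquad L\ge2 .$$
The hidden widths are at most $d<m$, and $\sigma$ is $\rho$-Lipschitz with $\sigma(0)=0$. Let $\|\cdot\|_2$ and $\|\cdot\|_*$ be the spectral and nuclear norms, and let $\|\cdot\|_{2,1}$ be the sum of the row norms. The row convention and the condition $\sigma(0)=0$ are those of the covering bound used by Fan et al.

Let $\mathcal W$ be the set of weights satisfying
$$\|W_l\|_2\le a_l,\quad \|W_l\|_{2,1}\le a_l'\quad(l\in[L]),\qquad \|W_l\|_F^2\le r_la_l^2\quad(l=1,L),$$
where $0<a_l\le a_l'\le\infty$. The last constraint adds no assumption, because it holds automatically with $r_l=\min(d,a_l'/a_l)$.

Let $\mathcal H$ be the set of *all* $\Lambda$-Lipschitz functions $h:\mathbb R\to[-\mu,\mu]$. It contains the element-wise networks of Fan et al. clipped to $[-\mu,\mu]$, with $\Lambda$ the product of the Lipschitz constants of their layers. Clipping has no effect under their assumption $\|\hat X\|_\infty\le\mu$.

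Each loss $\ell_{ij}(t)=\ell(X_{ij},t)$ is $\eta$-Lipschitz and bounded in absolute value by $\tau$ on $[-\mu,\mu]$. Let $\mathcal L_S$ and $\mathcal L_{S^c}$ be the averages of $\ell_{ij}(\hat X_{ij})$ over the observed and the missing entries. Define
$$K=\Lambda\rho^{L-1}\prod_{l=1}^La_l,\qquad R_k=\Big(\sum_{l=1}^k(a_l'/a_l)^{2/3}\Big)^{3/2},\qquad \omega=\ln(mn)\sqrt{\ln m}.$$
Throughout, $0<\delta<1$, and $c,C$ are positive absolute constants that may change from line to line.

## 3 Theoretical Guarantee

### 3.1 Missing completely at random

Let $S$ be uniform among the sets of size $N$, where $0<N<mn$. Put $\zeta=N/(mn)$ and $\Delta_\delta=\tau\sqrt{\ln(4/\delta)/((1-\zeta)N)}$. In this notation, Theorem 3.1 of Fan et al. claims that, with probability at least $1-\delta$,
$$\mathcal L_{S^c}-\mathcal L_S\le\frac{C\eta}{1-\zeta}\left[\frac{\omega KR_L\|\tilde X\|_F}{N}+\mu\sqrt{\frac{v_2\ln v_3}{\zeta N}}\right]+C\Delta_\delta. \tag{1}$$
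Here $v_2$ is the number of weights of the element-wise network, and $v_3$ is $K\|\tilde X\|_F/\mu$ times a factor determined by that network. Our main result is the following.

**Theorem 3.1.** *With probability at least $1-\delta$, simultaneously for all $W\in\mathcal W$ and $h\in\mathcal H$,*
$$|\mathcal L_{S^c}-\mathcal L_S|\le\frac{C\eta}{1-\zeta}\,\mathcal B_\delta+C\Delta_\delta,$$
*where*
$$\mathcal B_\delta=\frac{K(u_1+u_2)\|\bar X\|_F}{N}+\mu K\sqrt{r_1r_L}\left(\frac1{\min(m,n)}+\frac{\ln(mn/\delta)}N\right)+\frac{\mu}{\sqrt N}, \tag{2}$$
$$u_1=\min\{\omega R_{L-1},\,L^{3/2}d\},\qquad u_2=\min\Big\{\frac{a_L'}{a_L}\sqrt{\ln m},\ \sqrt{r_L(\zeta m+\ln n)}\Big\}.$$

We call the second term of (2) the *leakage term*. The theorem has three consequences.

**A. Both complexity terms of (1) become smaller.**

With zero filling, $\|\bar X\|_F^2=\zeta\,\mathbb E\|\tilde X\|_F^2$. Since $u_1+u_2\le2\omega R_L$, the first term of (2) gains a factor $\sqrt\zeta$ over that of (1). For a decoder with equal row norms, $a_L'/a_L=\sqrt{mr_L}$, and $u_2$ gains a second factor $\sqrt\zeta$ when $\zeta m\ge\ln n$. The cost of the element-wise network falls from $\sqrt{v_2\ln v_3/(\zeta N)}$ to $1/\sqrt N$, whatever its width and depth.

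**B. The resulting rate is optimal.**

Zero filling shrinks the expected input to $\zeta X$, so the network needs a gain of order $1/\zeta$ to restore the scale of the data. We therefore write $K=\kappa/\zeta$, where $\kappa\asymp1$ is the natural scale.

Consider zero filling, the absolute loss, ReLU activations, hidden widths $d$, and $\mu=1$. Let $\|W_l\|_2\le1$ be the only constraints on the weights, and let $\Lambda=\kappa/\zeta$. Define the worst-case gap
$$\Gamma=\sup_{X\in[-1,1]^{m\times n}}\mathbb E\sup_{W,h}\,(\mathcal L_{S^c}-\mathcal L_S).$$

**Theorem 3.2.** *Suppose $400\,d(m+n)\le N\le mn/2$, $N\ge\min(m,n)\ln^2(mn)$, and $(dm)^{-1/2}\le\kappa\le1$. Then*
$$c\,\kappa\left(\sqrt{\frac{dm}N}+\frac{dn}N\right)\le\Gamma\le CL^{3/2}\kappa\left(\sqrt{\frac{dm}N}+\frac{dn}N\right).$$
*The upper bound also holds for $\kappa>1$.*

For comparison, take $\kappa=1$ and entries of order one. This class requires $R_L\ge\sqrt{dm}$, so the first term of (1) is at least of order $\zeta^{-1}\sqrt{dm/N}$. When $m=n$, that term is small only if $N\gg d^{1/3}n^{5/3}$. At fixed depth, our bound is small as soon as $N\gg n(d+\ln^2n)$.

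**C. The leakage term cannot be dropped.**

**Theorem 3.3.** *Consider zero filling.*

*(i) If $N\le m^2$ and $\delta\ge1/(mn)$, then with probability at least $1-\delta$, for all $W\in\mathcal W$ and $h\in\mathcal H$,*
$$|\mathcal L_{S^c}-\mathcal L_S|\le\frac{C\eta\mu(\omega KR_L+1)}{(1-\zeta)\sqrt N}+C\Delta_\delta. \tag{3}$$

*(ii) For every even $m$ and all $n,N$, there are a binary matrix and a fixed network with $K=1$ and $R_L=\sqrt2\,m$ such that, under the absolute or the square loss, $\mathcal L_S=0$ always and $\mathcal L_{S^c}\ge1/2$ with probability at least $1/2$. Consequently, (3) fails when $C\omega^2m^2\le N\le mn/2$, and (1) fails when $m$ is fixed, $\zeta=1/2$, and $n$ is large.*

Part (i) recovers the rate of (1), with $\|\tilde X\|_F$ replaced by its upper bound $\mu\sqrt N$. Part (ii) refutes the conclusion of Fan et al. that the gap vanishes as $n\to\infty$. Appendix A shows that this conclusion becomes true for the leave-one-out loss.

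### 3.2 Missing not at random

**Theorem 3.4.** *Suppose the entries are observed independently with probabilities $p_{ij}\in[p_0,\zeta]$, which may depend on $X$, where $p_0>0$. Define $\mathcal B_\delta$ by (2) with $N=\zeta mn$ and $\bar X=\mathbb E\tilde X$. With probability at least $1-\delta$, for all $W\in\mathcal W$ and $h\in\mathcal H$,*
$$\frac1{mn}\Big|\sum_{i,j}\ell_{ij}(\hat X_{ij})-\sum_{(i,j)\in S}\frac{\ell_{ij}(\hat X_{ij})}{p_{ij}}\Big|\le\frac{C\zeta}{p_0}\left(\eta\mathcal B_\delta+\tau\sqrt{\frac{\ln(4/\delta)}N}+\frac{\tau\ln(4/\delta)}N\right).$$

When the probabilities are comparable, this is the rate of Theorem 3.1. In the same case, with entries of order $\mu$, the leading term in Theorem 3.2 of Fan et al. has order $\eta\mu KR_L\sqrt{\ln m}$, which does not decrease with $N$.

## 4 Connection with Previous Work

The closest bounds that are unaffected by the random input are those of Ledent & Alves (2024) and Ledent et al. (2025). The former compose a matrix of bounded Schatten quasi-norm with a trainable Lipschitz function. Under uniform sampling and effective rank $d$, they obtain $\tilde O(\sqrt{d(m+n)/N})$, extending nuclear norm bounds such as that of Shamir & Shalev-Shwartz (2014). The latter analyze a convolutional autoencoder through its decoder, and remark that their bounds do not capture a possible statistical advantage of the encoder.

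Theorem 3.2 quantifies such an advantage. Within its range, at fixed depth and $\kappa=1$, a gap of $\varepsilon$ requires $\Theta(dm/\varepsilon^2+dn/\varepsilon)$ entries, compared with $\tilde O(d(m+n)/\varepsilon^2)$. The gain is polynomial when $n\gg m$, and the orders agree up to logarithms when $m\gtrsim n$. It uses a norm bound on the encoder, which those works do not need. Epstein & Meir (2019) study the reconstruction of new samples, and Guo et al. (2025) analyze linear autoencoders as multivariate regression.

Several ingredients of our analysis have precedents. That a trainable scalar function adds little complexity is due to Golowich et al. (2018) and Ledent & Alves (2024); we use a version without logarithms or a bound on individual pre-activations. The spectral closeness of a sampled matrix to its mean underlies the method of Achlioptas & McSherry (2007). Overfitting towards the identity was studied by Steck (2020), and Yi et al. (2020) studied the effect of zero filling on scale. Our leave-one-out loss follows the blind-spot principle of Batson & Royer (2019).

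## 5 Conclusion

We proved a generalization bound for AEMC-NE that allows the input to depend on the sample, and determined the worst-case gap up to constants at fixed depth. The lower bound concerns the gap over the whole class, so a particular training algorithm may do better. We have not optimized the dependence on depth.

## References

- D. Achlioptas and F. McSherry. Fast computation of low-rank matrix approximations. *J. ACM*, 2007.
- A. Bandeira and R. van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Ann. Probab.*, 2016.
- P. Bartlett, D. Foster, and M. Telgarsky. Spectrally-normalized margin bounds for neural networks. *NeurIPS*, 2017.
- J. Batson and L. Royer. Noise2Self: Blind denoising by self-supervision. *ICML*, 2019.
- S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford, 2013.
- R. El-Yaniv and D. Pechyony. Transductive Rademacher complexity and its applications. *JAIR*, 2009.
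- B. Epstein and R. Meir. Generalization bounds for unsupervised and semi-supervised learning with autoencoders. arXiv:1902.01449, 2019.
- J. Fan, R. Chen, Z. Zhang, and C. Ding. Neuron-enhanced autoencoder matrix completion and collaborative filtering: Theory and practice. *ICLR*, 2024.
- N. Golowich, A. Rakhlin, and O. Shamir. Size-independent sample complexity of neural networks. *COLT*, 2018.
- R. Guo, R. Jin, X. Li, and Y. Zhou. PAC-Bayes bounds for multivariate linear regression and linear autoencoders. arXiv:2512.12905, 2025.
- T. Klein and E. Rio. Concentration around the mean for maxima of empirical processes. *Ann. Probab.*, 2005.
- A. Ledent and R. Alves. Generalization analysis of deep non-linear matrix completion. *ICML*, 2024.
- A. Ledent, P. Kasalický, R. Alves, and H. Lauw. Conv4Rec: A 1-by-1 convolutional autoencoder for user profiling through joint analysis of implicit and explicit feedbacks. arXiv:2509.07499, 2025.
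- A. Maurer. A chain rule for the expected suprema of Gaussian processes. arXiv:1411.2635, 2014.
- S. Sedhain, A. Menon, S. Sanner, and L. Xie. AutoRec: Autoencoders meet collaborative filtering. *WWW*, 2015.
- O. Shamir and S. Shalev-Shwartz. Matrix completion with the trace norm: Learning, bounding, and transducing. *JMLR*, 2014.
- H. Steck. Autoencoders that don't overfit towards the identity. *NeurIPS*, 2020.
- M. Talagrand. *Upper and Lower Bounds for Stochastic Processes*. Springer, 2014.
- J. Yi, J. Lee, K. Kim, S. Hwang, and E. Yang. Why not to use zero imputation? Correcting sparsity bias in training neural networks. *ICLR*, 2020.

## A More Theoretical Result

For $(i,j)\in S$, replace the input entry $(i,j)$ by $F_{ij}$, run the same network without retraining, and record the loss at $(i,j)$. Let $\mathcal L_S^{\rm loo}$ be the average of these losses.

**Theorem A.1.** *Let $S$ be as in Section 3.1, with $\zeta\le1/2$. Let $\mathcal F$ be a fixed set of maps $h\circ g_W$ with $W\in\mathcal W$ and $h\in\mathcal H$. Suppose that $\mathcal N_0$ of its members approximate every member within $\tau/(\eta N)$ in each output coordinate, uniformly on $[-\mu,\mu]^m$. Put $t=\ln(4mn\mathcal N_0/\delta)$. With probability at least $1-\delta$, for all members of $\mathcal F$,*
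$$|\mathcal L_{S^c}-\mathcal L_S^{\rm loo}|\le C\Big(\tau+\eta\mu K\sqrt{\zeta r_1/m}\Big)\sqrt{\frac tN}+\frac{C\tau mt}N .$$

For fixed architectures with bounded weights, the output is Lipschitz in the weights, so $\ln\mathcal N_0=O(\ln N)$. With $m$ and $\zeta$ fixed, the bound is then $O(\sqrt{\ln n/n})$.

## B Proof for Theorem 3.1

Write $w(T)=\mathbb E\sup_{t\in T}\langle G,t\rangle$, where $G$ has independent standard normal entries, and write $\mathcal N$ for covering numbers. Let
$$K_0=K/\Lambda,\qquad \theta_t=\sqrt{\zeta\max(m,n)+\ln(mn)+t}.$$
Below, $Y$ is a fixed matrix with $n$ columns and at most $2m$ rows, and $W_1$ has the matching size. We use four lemmas, which are proved in Appendix G.

**Lemma B.1.** *If $\|Y'-Y\|_2\le\beta$, then $\|g_W(Y')-g_W(Y)\|_*\le K_0\sqrt{r_1r_L}\,\beta$ for every $W\in\mathcal W$.*

**Lemma B.2.** *Let $\xi\in\{0,1\}^{m\times n}$ have independent entries with means at most $\zeta$, and fix $B$ with $\|B\|_\infty\le1$. Then, for $t\ge0$,*
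$$\mathbb E\max_j\sum_i\xi_{ij}\le2\zeta m+\ln n,\qquad \mathbb E\|\xi\odot G\odot B\|_2\le C\theta_0,$$
$$\mathbb P\big(\|(\xi-\mathbb E\xi)\odot B\|_2>C\theta_t\big)\le e^{-t}.$$

**Lemma B.3.** *If a fixed mask $\xi$ has at most $k$ ones in each column, then*
$$w\big(\{\xi\odot g_W(Y):W\in\mathcal W\}\big)\le CK_0\|Y\|_F\Big(u_1+\min\Big\{\frac{a_L'}{a_L}\sqrt{\ln m},\sqrt{r_Lk}\Big\}\Big).$$

**Lemma B.4.** *If $Z\subset\mathbb R^k$ is bounded and contains $0$, then*
$$w(\{h(z):h\in\mathcal H,\ z\in Z\})\le C\big(\Lambda w(Z)+\mu\sqrt k\big).$$

*Proof of Theorem 3.1.*

**Step 1: a deterministic class.** For $\beta\ge0$, let
$$\mathcal Z=\{g_W(Y)+M:\ W\in\mathcal W,\ \|M\|_*\le K_0\sqrt{r_1r_L}\,\beta\}.$$
Let $\mathcal V=\mathcal V(Y,\beta)$ consist of the matrices $(\ell_{ij}(h(Z_{ij})))_{ij}$ with $Z\in\mathcal Z$ and $h\in\mathcal H$. Neither set depends on the sample.

Let $\xi$ be as in Lemma B.2. For any fixed bounded set $T$, symmetrization and the comparison of random signs with Gaussians give
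$$\mathbb E\sup_{V\in T}\langle\xi-\mathbb E\xi,V\rangle\le\sqrt{2\pi}\,\mathbb E\,w(\xi\odot T). \tag{4}$$
Condition on $\xi$ and restrict to its support. The Sudakov–Fernique inequality removes the losses at the cost of a factor $\eta$. Lemma B.4 then gives
$$w(\xi\odot\mathcal V)\le C\eta\big(\Lambda w(\xi\odot\mathcal Z)+\mu\|\xi\|_F\big).$$
By duality of the nuclear and spectral norms,
$$w(\xi\odot\mathcal Z)=w(\{\xi\odot g_W(Y)\})+K_0\sqrt{r_1r_L}\,\beta\,\mathbb E_G\|\xi\odot G\|_2.$$
Lemmas B.2 and B.3 and Jensen's inequality now yield, for either sign,
$$\mathbb E\sup_{V\in\mathcal V}\pm\langle\xi-\mathbb E\xi,V\rangle\le C\eta\,\Omega, \tag{5}$$
where
$$\Omega=K(u_1+u_2)\|Y\|_F+K\sqrt{r_1r_L}\,\beta\theta_0+\mu\sqrt{\zeta mn}.$$

**Step 2: sampling without replacement.** Let $\Psi_\pm(S)=\sup_{V\in\mathcal V}\pm\langle S-\zeta,V\rangle$. Changing one entry of the mask changes $\Psi_\pm$ by at most $\tau$.

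Order the positions uniformly at random. Let $S$ consist of the first $N$ positions and $\xi$ of the first $N'$, where $N'\sim\mathrm{Bin}(mn,\zeta)$ is independent of the order. Then $\xi$ has independent Bernoulli$(\zeta)$ entries, and
$$\mathbb E\Psi_\pm(S)\le\mathbb E\Psi_\pm(\xi)+\tau\,\mathbb E|N'-N|\le C\eta\Omega+\tau\sqrt{N(1-\zeta)}.$$

Reveal the elements of the smaller of $S$ and $S^c$ one at a time. There are at most $2N(1-\zeta)$ steps. Any two outcomes of a step can be coupled so that the final sets differ by at most one exchange. The Doob martingale therefore has increments bounded by $2\tau$. By Azuma's inequality, with probability at least $1-\delta/2$,
$$\sup_{V\in\mathcal V}\frac{|\langle S-\zeta,V\rangle|}{N(1-\zeta)}\le\frac{C\eta\,\Omega}{N(1-\zeta)}+C\Delta_\delta. \tag{6}$$

**Step 3: the random input.** We have $\tilde X-\bar X=(S-\zeta)\odot(X-F)$. The law of $S$ is that of $\xi$ given $N'=N$. This event has probability at least $1/(mn+1)$, because $N$ is the mode of $N'$. Lemma B.2 with $t=\ln(2(mn+1)/\delta)$ thus gives, with probability at least $1-\delta/2$,
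$$\|\tilde X-\bar X\|_2\le\beta:=C\mu\sqrt{\zeta\max(m,n)+\ln(mn/\delta)}. \tag{7}$$

On this event, Lemma B.1 shows that the loss matrix $V=(\ell_{ij}(\hat X_{ij}))_{ij}$ of every admissible network lies in $\mathcal V(\bar X,\beta)$. Moreover,
$$\mathcal L_S-\mathcal L_{S^c}=\frac{\langle S-\zeta,V\rangle}{N(1-\zeta)}. \tag{8}$$
Since $\zeta\max(m,n)/N=1/\min(m,n)$, we have $\Omega/N\le C\mathcal B_\delta$ for $Y=\bar X$. Intersecting the events (6) and (7) completes the proof. ∎

## C Proof for Theorem 3.2

### C.1 Upper bound

Apply Theorem 3.1 with $r_1=r_L=d$ and $\|\bar X\|_F\le\zeta\sqrt{mn}$, and integrate the tail bound. Since $\ln(mn)/N\le1/\min(m,n)$,
$$\Gamma\le C\kappa\left(\frac{L^{3/2}d\sqrt{mn}}N+\sqrt{\frac{dm}N}+\frac{\sqrt{dmn\ln n}}N+\frac{d\max(m,n)}N\right)+\frac C{\sqrt N}.$$
If $\ln n\le\zeta m$, the third term in parentheses is at most the second. Otherwise, the assumption $\zeta\max(m,n)\ge\ln^2(mn)$ forces $n\ge m\ln n$, and the third term is at most the fourth. The claim follows from $\sqrt{mn}\le m+n$, $dm/N\le\sqrt{dm/N}$, and $1\le\kappa\sqrt{dm}$.

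### C.2 The lower bound $\kappa dn/N$

Let $\operatorname{clip}$ be the projection onto $[-1,1]$. In both lower bounds, the intermediate weights are identity matrices, $X$ has entries $\pm1$, and $\hat X_{ij}=0$ wherever $X_{ij}=-1$. The loss is therefore $1-\hat X_{ij}$ everywhere, and (8) gives
$$\mathcal L_{S^c}-\mathcal L_S=\frac{\langle S-\zeta,\hat X\rangle}{N(1-\zeta)}. \tag{9}$$

Let $X$ be the all-ones matrix. Choose $d$ disjoint blocks of $b=\lfloor m/d\rfloor$ rows, and put $s=\zeta b\ge1$. Let the rows of $W_1$ be the unit-normalized indicators of the blocks, let $W_L=W_1^\top$, and let $h(t)=\kappa\operatorname{clip}(t/(8\zeta))$. For a position $e$ in a block,
$$\hat X_e=\kappa\min\{1,z/(8s)\},$$
where $z$ counts the observed entries in the same block and column. All other predictions are zero.

Draw a uniform set $S'$ of $N-1$ positions other than $e$, and then a uniform position $e'\notin S'\cup\{e\}$. The sets $S'\cup\{e\}$ and $S'\cup\{e'\}$ have the laws of $S$ given $e\in S$ and given $e\notin S$. The first never gives a smaller $\hat X_e$ than the second.

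Let $z'$ be the count for $S'$. The two predictions differ by $\kappa/(8s)$ if $z'+1\le8s$ and $e'$ does not share both the block and the column of $e$. The first condition fails with probability at most $1/4$, since $\mathbb E(z'+1)\le2s$. The second fails with probability $(b-1)/(mn-1)\le1/2$. Hence
$$\mathbb E(S_e-\zeta)\hat X_e=\zeta(1-\zeta)\big(\mathbb E[\hat X_e\mid e\in S]-\mathbb E[\hat X_e\mid e\notin S]\big)\ge\frac{\zeta(1-\zeta)\kappa}{32s}.$$
Summing over the $dbn$ positions in (9) gives $\Gamma\ge\kappa dn/(32N)$.

### C.3 The lower bound $\kappa\sqrt{dm/N}$

**Data and encoder.** Let $m'\in(m/4,m/2]$ be a power of two. The assumptions give $m\ge800d$, so a Hadamard matrix supplies orthogonal vectors $y_1,\dots,y_d\in\{\pm1\}^{m'}$. Partition the columns into groups $J_1,\dots,J_d$ of sizes $q_k\ge n/(2d)$. Then $\zeta q_k\ge1$. For $j\in J_k$, let the top $m'$ entries of column $j$ be $y_k$, and let all other entries be $1$.

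Let the rows of $W_1$ be $y_k^\top/\sqrt{m'}$, padded with zeros. For $j\in J_k$, write
$$\phi_j=\frac{\sigma(W_1\tilde x_j)}{\zeta\sqrt{m'}}=e_k+\nu_j,$$
where $\tilde x_j$ is column $j$ of $\tilde X$ and $e_k$ is a standard basis vector. Before the ReLU, this vector has mean $e_k$. The covariance matrix of $S$ has spectral norm $\zeta(1-\zeta)mn/(mn-1)\le\zeta$. Since ReLU is a contraction that fixes $e_k$,
$$\mathbb E\|\nu_j\|^2\le\frac d{\zeta m'}\le\frac{4dn}N\le\frac1{100}. \tag{10}$$

**Decoder.** Arrange the next $m'$ rows in pairs $(i,i')$. Put $D_{ik}=\sum_{j\in J_k}(S_{ij}-S_{i'j})$ and $\Sigma_{ik}=\operatorname{sign}D_{ik}$, breaking ties by independent fair coins. Exchanging rows $i$ and $i'$ of the mask within $J_k$ preserves its law. Thus $\Sigma$ has independent uniform signs, and it is independent of the pair consisting of $(|D_{ik}|)_{ik}$ and the top part of the mask.

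The matrix $\Sigma$ has size $(m'/2)\times d$, so $\mathbb E\|\Sigma\|_2\le C\sqrt{m'}$. For an absolute constant $C_0\ge1$, the event $\mathcal E=\{\|\Sigma\|_2\le C_0\sqrt{m'/2}\}$ therefore has probability at least $3/4$.

On $\mathcal E$, let rows $i$ and $i'$ of $W_L$ be $\Sigma_i/(C_0\sqrt{m'})$ and its negative, and let the unpaired rows be zero. Outside $\mathcal E$, let $W_L=0$. Take $h(t)=(\kappa/C_0)\operatorname{clip}(C_0t/\zeta)$. This network is admissible, and
$$\langle S-\zeta,\hat X\rangle=\frac\kappa{C_0}\sum_{i,k}\sum_{j\in J_k}\mathbf 1_{\mathcal E}\,(S_{ij}-S_{i'j})\operatorname{clip}\langle\Sigma_i,\phi_j\rangle. \tag{11}$$

**Expectation.** Given $D$, $\Sigma$, and the top part of the mask, the variable $S_{ij}-S_{i'j}$ has mean $D_{ik}/q_k$, by exchangeability within $J_k$. Also,
$$\mathbf 1_{\mathcal E}\,\Sigma_{ik}\operatorname{clip}\langle\Sigma_i,\phi_j\rangle\ge\mathbf 1_{\mathcal E}-|\langle\Sigma_i,\nu_j\rangle|.$$
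Average over $\Sigma$, and use (10) and the Cauchy–Schwarz inequality. The inner sum in (11) then has expectation at least
$$\tfrac34\,\mathbb E|D_{ik}|-\tfrac1{10}\,(\mathbb ED_{ik}^2)^{1/2}. \tag{12}$$

Let $U$ count the $j\in J_k$ with $S_{ij}\ne S_{i'j}$. Given $U$, the variable $D_{ik}$ is a sum of $U$ independent signs. Since $\zeta\le1/2$, we have $\zeta q_k\le\mathbb EU\le2\zeta q_k$, and hence $\mathbb ED_{ik}^2\le2\zeta q_k$. Moreover, $U$ is at most the number of observations among $2q_k$ positions, so $\mathbb EU^2\le6(\zeta q_k)^2$. The Khintchine and Hölder inequalities give
$$\mathbb E|D_{ik}|\ge\mathbb E\sqrt{U/2}\ge\frac{(\mathbb EU)^{3/2}}{(2\,\mathbb EU^2)^{1/2}}\ge\sqrt{\zeta q_k/12}.$$
Thus (12) is at least $0.07\sqrt{\zeta q_k}$. Summing over the $m'/2$ pairs and $d$ groups, (11) has expectation at least $c\kappa m\sqrt{d\zeta n}=c\kappa\sqrt{dmN}$. By (9), $\Gamma\ge c\kappa\sqrt{dm/N}$.

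The larger of the two lower bounds is at least half their sum, which proves the theorem. ∎

## D Proof for Theorem 3.3

*(i)* We may assume $r_l\le a_l'/a_l$, so that $\sqrt{r_1r_L}\le R_L$. Also $u_1+u_2\le2\omega R_L$ and $\|\bar X\|_F\le\mu\sqrt N$. If $m\le n$, then $1/\min(m,n)\le1/\sqrt N$. If $m>n$ and $N\le n\ln(mn)$, then $1/\min(m,n)\le\ln(mn)/N$. In both cases, Theorem 3.1 implies (3).

Suppose instead that $m>n$ and $N>n\ln(mn)$. The number $\beta$ in (7) satisfies $\beta^2\le C\mu^2N/n$. Define
$$Y=\begin{bmatrix}\bar X\\ \beta I_n\end{bmatrix},\qquad Q=\big[\,I_m,\ (\tilde X-\bar X)/\beta\,\big].$$
Then $Y$ is deterministic, has at most $2m$ rows, and satisfies $\|Y\|_F\le C\mu\sqrt N$. Furthermore, $\tilde X=QY$, and $\|Q\|_2\le\sqrt2$ on the event (7). On this event, $W_1Q$ satisfies the first-layer constraints with $a_1,a_1'$ multiplied by $\sqrt2$. Every loss matrix therefore belongs to $\mathcal V(Y,0)$ for these enlarged constraints. Now (6) and (8) give (3).

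*(ii)* Let the first $m/2$ rows of $X$ be ones and the others zeros. Take ReLU activations, $W_1=[I_{m/2},0]$, and $W_2=W_1^\top$. Let the element-wise network have one ReLU unit with both weights equal to $1$. Then $K=1$, $R_2=\sqrt2\,m$, and $\hat X=\tilde X$.

Hence $\mathcal L_S=0$, while $\mathcal L_{S^c}$ is the fraction of the missing entries that lie in the upper half. By symmetry, this fraction is at least $1/2$ with probability at least $1/2$.

Take $\delta=1/4$. For $\zeta\le1/2$, the right side of (3) is $O(\omega m/\sqrt N)$. In (1), this network has $v_2=2$ and $v_3=2\|\tilde X\|_F\le2\sqrt N$, so the right side tends to zero when $m$ and $\zeta$ are fixed. The example is the same whether $\|\cdot\|_{2,1}$ sums over rows or columns. ∎

## E Proof for Theorem 3.4

Replace $\ell_{ij}$ by $(p_0/p_{ij})\ell_{ij}$, which preserves the bounds $\eta$ and $\tau$. Lemma B.2 gives (7) with probability at least $1-\delta/2$. On that event, Lemma B.1 bounds the left side of the theorem by
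$$\frac\zeta{p_0N}\sup_{V\in\mathcal V(\bar X,\beta)}|\langle S-\mathbb ES,V\rangle|.$$

We use the following consequence of Theorem 1.1 of Klein & Rio (2005). Let $Z$ be a separable supremum of sums of independent centered variables bounded by $\tau$, where each sum has variance at most $v$. Then $Z\le2\,\mathbb EZ+C\sqrt{vt}+C\tau t$ with probability at least $1-e^{-t}$.

Apply this to each sign with $v=\tau^2N$ and $t=\ln(4/\delta)$. By (5), both expectations are at most $C\eta N\mathcal B_\delta$. A union bound completes the proof. ∎

## F Proof for Theorem A.1

Fix one network, and first use independent Bernoulli$(\zeta)$ observations. For column $j$ with mask $\xi\in\{0,1\}^m$, let $\psi_i(\xi)$ be the loss in row $i$. Let $\psi_i^0$ be the same function with $\xi_i$ set to $0$. The variables
$$Z_j=\sum_i(\xi_i-\zeta)\psi_i^0(\xi)$$
are independent, centered, and bounded by $m\tau$.

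Let $\partial_k$ denote the value at $\xi_k=1$ minus the value at $\xi_k=0$. Conditioning on all coordinates except $i$ and $k$ gives the standard variance identity
$$\mathbb EZ_j^2=\zeta(1-\zeta)\sum_i\mathbb E(\psi_i^0)^2+\zeta^2(1-\zeta)^2\sum_{i\ne k}\mathbb E[\partial_k\psi_i^0\,\partial_i\psi_k^0].$$
The last sum is at most $\sum_{i\ne k}\mathbb E(\partial_k\psi_i^0)^2$. We also have
$$(1-\zeta)\,\mathbb E(\partial_k\psi_i^0)^2\le\mathbb E(\partial_k\psi_i)^2,\qquad \sum_i(\partial_k\psi_i)^2\le\big(2\eta\mu K\|W_1e_k\|/a_1\big)^2.$$
It follows that
$$\sum_j\mathbb EZ_j^2\le N\big(\tau^2+4\eta^2\mu^2K^2\zeta r_1/m\big).$$

Apply Bernstein's inequality to each of the $\mathcal N_0$ networks, with failure probability $2e^{-t}$. Then condition on exactly $N$ observations, which multiplies the total failure probability by at most $mn+1\le2mn$. Under this conditioning,
$$\sum_jZ_j=N(1-\zeta)(\mathcal L_S^{\rm loo}-\mathcal L_{S^c}).$$
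Passing from the finite set to $\mathcal F$ adds at most $2\tau/N$. ∎

## G Proof for Lemmas

We use four published results.

**(F1) Generic chaining** (Talagrand, 2014, Chapter 2). Let $T$ be a bounded Euclidean set and $(U,\pi)$ a pseudometric space. If $\|\Psi(t,u)-\Psi(t',u')\|\le\|t-t'\|+\pi(u,u')$, then
$$w(\Psi(T\times U))\le Cw(T)+C\int_0^\infty\sqrt{\ln\mathcal N(U,\pi,\epsilon)}\,d\epsilon.$$
Indeed, generic chaining with products of admissible partitions bounds the left side by $C(\gamma_2(T)+\gamma_2(U))$. The majorizing measure theorem gives $\gamma_2(T)\le Cw(T)$, and $\gamma_2(U)$ is at most a constant times the entropy integral.

**(F2) Chain rule** (Maurer, 2014, Theorem 2). Let $T\ni0$ be a bounded Euclidean set, and let $\mathcal A$ be a set of linear maps of norm at most $a$. Then
$$w(\mathcal A(T))\le Ca\,w(T)+C\operatorname{diam}(T)\sup_{\|v\|=1}\mathbb E\sup_{A\in\mathcal A}\langle G,Av\rangle.$$
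The theorem is stated for finite sets and extends to this case by approximation.

**(F3) Covering bound** (Bartlett et al., 2017, Theorem 3.3). Let
$$\mathcal P=\{\sigma(W_{L-1}\cdots\sigma(W_1Y)):W\in\mathcal W\},\qquad A_0=K_0\|Y\|_F/a_L.$$
If the input dimension and the widths are at most $2m$, then $\ln\mathcal N(\mathcal P,\|\cdot\|_F,\epsilon)\le CA_0^2R_{L-1}^2\epsilon^{-2}\ln m$.

**(F4) Spectral norm** (Bandeira & van Handel, 2016, Theorem 3.1). If $B\in[-1,1]^{m\times n}$ has all row and column norms at most $s$, then $\mathbb E\|G\odot B\|_2\le C(s+\sqrt{\ln(mn)})$.

### G.1 Proof for Lemma B.1

We have $\|W_1(Y'-Y)\|_F\le\|W_1\|_F\|Y'-Y\|_2\le\sqrt{r_1}\,a_1\beta$. The last hidden layers therefore differ by a matrix $H$ with $\|H\|_F\le K_0\sqrt{r_1}\,\beta/a_L$. The result follows from $\|W_LH\|_*\le\|W_L\|_F\|H\|_F$. ∎

### G.2 Proof for Lemma B.2

For each column, $\mathbb E\exp(\sum_i\xi_{ij})\le e^{2\zeta m}$. Summing over columns and applying Jensen's inequality proves the first claim, and the same argument applies to rows. Applying (F4) conditionally on $\xi$ proves the second claim.

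By (4) and duality, $\mathbb E\|(\xi-\mathbb E\xi)\odot B\|_2\le C\theta_0$. This norm is a convex $1$-Lipschitz function of independent variables in $[0,1]$. It therefore exceeds its mean by more than $\sqrt{2t}$ with probability at most $e^{-t}$ (Boucheron et al., 2013, Theorem 6.10). ∎

### G.3 Proof for Lemma B.3

The set $\mathcal P$ contains $0$ and lies in the ball of radius $A_0$ in a space of dimension at most $mn$. Dudley's integral, truncated at $A_0/\sqrt{mn}$, and (F3) give $w(\mathcal P)\le CA_0\omega R_{L-1}$.

For a second bound, parametrize $\mathcal P$ by
$$t=\frac{K_0}{a_1a_L}W_1Y,\qquad u=(W_2,\dots,W_{L-1}).$$
Changing one layer at a time verifies the hypothesis of (F1) with $\pi(u,u')=LA_0\max_l\|W_l-W_l'\|_2/a_l$. Since $\|W_1\|_F\le\sqrt d\,a_1$ and $\mathbb E\|GY^\top\|_F\le\sqrt d\,\|Y\|_F$, the set of parameters $t$ has Gaussian width at most $dA_0$. The parameters $u$, which are absent when $L=2$, lie in a ball of radius $LA_0$ in a normed space of dimension at most $Ld^2$. By the volume bound, their entropy integral is at most $CL^{3/2}dA_0$. Together, the two bounds give $w(\mathcal P)\le CA_0u_1$.

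Now apply (F2) to the maps $H\mapsto\xi\odot(W_LH)$, which have norm at most $a_L$. Let $H$ have columns $H_j$ and $\|H\|_F=1$. Then
$$\langle G,\xi\odot(W_LH)\rangle=\sum_i\langle (W_L)_{i\cdot},z_i\rangle,\qquad z_i=\sum_j\xi_{ij}G_{ij}H_j.$$
Each $\|z_i\|$ is $1$-Lipschitz in $G$ and has mean at most $1$. Gaussian concentration gives $\mathbb E\max_i\|z_i\|\le C\sqrt{\ln m}$. Also, $\mathbb E\sum_i\|z_i\|^2\le k$. The expected supremum over $W_L$ is thus at most
$$\min\{Ca_L'\sqrt{\ln m},\ a_L\sqrt{r_Lk}\}.$$
Since $\operatorname{diam}\mathcal P\le2A_0$ and $a_LA_0=K_0\|Y\|_F$, the lemma follows. ∎

### G.4 Proof for Lemma B.4

The case $k=0$ is trivial. Replacing $Z$ by $\Lambda Z$, assume $\Lambda=1$. Put $s=\mu+\sup_{z\in Z}\|z\|/\sqrt k$. Because $0\in Z$, we have $\sup_z\|z\|\le\sqrt{2\pi}\,w(Z)$. It is therefore enough to prove the bound $C(w(Z)+s\sqrt k)$.

Rescale arguments and values so that $s=1$. Then $|h|\le1$ and $\|z\|\le\sqrt k$. Define
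$$\pi_0(h,h')=\sup_t\frac{|h(t)-h'(t)|}{1+|t|}.$$
This metric has diameter at most $2$, and
$$\|h(z)-h'(z')\|\le\|z-z'\|+2\sqrt k\,\pi_0(h,h').$$

For $0<\epsilon\le1$, take the grid $\pm((1+\epsilon)^j-1)$, $j=0,1,\dots$, up to the first $j$ with $(1+\epsilon)^j\ge1/\epsilon$. It has at most $C\epsilon^{-1}\ln(4/\epsilon)$ points. At each point, record $\lfloor h/\epsilon\rfloor$, which takes at most $4/\epsilon$ values.

Suppose that $h$ and $h'$ have the same record. Within the range of the grid, the Lipschitz property gives $|h(t)-h'(t)|\le3\epsilon(1+|t|)$. Outside it, $|h(t)-h'(t)|\le2\le2\epsilon(1+|t|)$. Hence
$$\ln\mathcal N(\mathcal H,\pi_0,3\epsilon)\le C\epsilon^{-1}\ln^2(4/\epsilon).$$
The square root of this bound is integrable on $(0,1]$, and (F1) completes the proof. ∎
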